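\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\begin{document}

\title{Lossless Hamming Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hamming compressed sensing (HCS) reduces $m$ Gaussian 1-bit measurements of a signal in $\R^n$ to $n$ Hamming distances. We ask whether these $n$ integers, together with the sensing matrix, still determine all $m$ bits. For any fixed signal they do, however large $m$ is, except with probability $n^{O(1)}2^{-n}$. For all signals at once there is a threshold, which lies at $m=\Theta(n^{3/2})$ for dense signals and at $m=K(\Theta(K))^{n/(2K)}$ for $K$-sparse ones. When $m=n^\alpha$ with $\alpha>1$, the fraction of the distances that a random signal needs is asymptotically $(2\alpha-2)/(2\alpha-1)$. On both sides of the threshold, a fast dequantizer recovers every $K$-sparse signal from the distances with error $K/m$ up to a logarithm. In contrast, a decoder that knows only the signs of the matrix has error at least of order $\sqrt{K/m}$.
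\end{abstract}

\section{Introduction}

\IEEEPARstart{C}{omparators} are cheap and fast, so a 1-bit sensor can collect far more samples than it can store or transmit. A natural remedy is to keep a few running counts and drop the samples. This paper determines when the samples can be rebuilt exactly from the counts.

\subsection{1-bit compressed sensing}

In 1-bit compressed sensing (CS) \cite{BB}, a signal in $\Sigma_K^*=\{x\in\R^n:\|x\|_2=1,\ \|x\|_0\le K\}$ is observed through
\[
A(x)=\sign(\Phi x)\in\{\pm1\}^m .
\]
Here $\Phi\in\R^{m\times n}$ has independent standard Gaussian entries, $\sign(0)=1$, and $2\le K\le n$. Dense signals correspond to $K=n$. The worst-case error of any decoder is at least of order $K/m$ when $m\ge K$ \cite{JLBB}. Normalized binary iterative hard thresholding (BIHT) attains this rate up to logarithms \cite{MM}; see also \cite{FJPY,CY}.

The $m$ bits are highly redundant, because the $n$ real numbers $\Phi^TA(x)$ determine them. Indeed, $\Phi^TA(x')=\Phi^TA(x)$ implies $\langle A(x'),\Phi x\rangle=\|\Phi x\|_1$, which forces $A(x')=A(x)$ if $\Phi x$ has no zero entry. This is Chow's theorem \cite{Chow}. Its robust versions on the Boolean cube recover most of the bits from approximate values of the $n$ numbers \cite{OS,DDFS}.

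\subsection{Hamming compressed sensing}

Zhou and Tao \cite{HCS} proposed a decoder, HCS, that compares $A(x)$ with the columns $A(e_1),\dots,A(e_n)$ of the sign matrix $S=\sign(\Phi)$. Its input consists of $n$ Hamming distances, or equivalently of the vector
\[
h(x)=S^TA(x),\qquad h_i(x)=m-2\,\#\{j:A(x)_j\ne A(e_i)_j\}.
\]
A random hyperplane separates two vectors at angle $\theta$ with probability $\theta/\pi$ \cite{GW}. This gives the bijection on which HCS rests:
\begin{equation}\label{E:bij}
\E\,h(x)=\frac{2m}{\pi}\arcsin x ,
\end{equation}
with $\arcsin$ applied entrywise. HCS inverts (\ref{E:bij}) one coordinate at a time and rounds the result. Its statistical error decays like $m^{-1/2}$. Decoders with a binarized matrix were later studied in \cite{Li} and \cite{FDVJ}, and the bound in \cite{FDVJ} has the same decay.

HCS thus gives up two things: the magnitudes of the entries of $\Phi$, and everything about $A(x)$ other than $h(x)$. We ask whether the second step loses any information. Chow's argument does not apply, since $S$ is far from every multiple of $\Phi$. The closest results concern coin weighing. There, $n$ counts can distinguish all strings of length $m$ only if $m=O(n\log n)$ \cite{ER}, and they can handle longer strings if those are sparse \cite{GK}. Our strings are dense, and they are generated by the same matrix as the weighings. We know of no earlier treatment of the question.

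\subsection{Lossless Hamming compressed sensing}

Two signals \emph{collide} if $h(x)=h(x')$ but $A(x)\ne A(x')$. In the absence of collisions, a decoder that knows $\Phi$ can rebuild $A(x)$ from $h(x)$. We prove the following.

\begin{itemize}
\item[1] A fixed signal collides with no other signal, except with probability $n^{O(1)}2^{-n}$. The bound does not depend on $m$ (Theorem \ref{T:each}).

\item[2] Collisions in $\Sigma_K^*$ appear at $m=K(\Theta(K))^{n/(2K)}$ (Theorem \ref{T:all}). For dense signals, Chow's theorem therefore survives the binarization of the matrix up to $m$ of order $n^{3/2}$, and no further.

\item[3] For $m=n^\alpha$, the number of Hamming distances needed for a random signal is asymptotically $\frac{2\alpha-2}{2\alpha-1}\,n$. No choice of reference strings does better than the columns of $S$ (Theorem \ref{T:amount}).

\item[4] For $m\ge4K$, the distances determine every $K$-sparse signal to accuracy $K/m$ up to a logarithm, by an algorithm with $O(\log\log m)$ iterations (Theorem \ref{T:deq}). The slower rate of HCS is caused by discarding the magnitudes (Proposition \ref{P:signs}).
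\end{itemize}

Section II separates the randomness of $S$ from the geometry of the hyperplanes. Section III proves the three theorems on lossless reconstruction. Section IV treats the dequantizer, and Section V lists what remains open.

\section{Hamming Distances}

We write $\phi_j$ and $s_j$ for the rows of $\Phi$ and $S$, and $\|\cdot\|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

If $x$ and $x'$ collide, then $z=\frac12(A(x)-A(x'))$ satisfies
\[
z\in\{0,\pm1\}^m\setminus\{0\},\qquad \sum\nolimits_j z_js_j=0 .
\]
We call any such $z$ a \emph{relation}, and $\|z\|_0$ its \emph{weight}. A fixed $z$ of weight $k$ is a relation with probability $p_k^n$, where $p_k$ is the probability that $k$ fair signs sum to zero. Recall that $p_k\le\min(\frac12,k^{-1/2})$, and that $p_k\ge(2k)^{-1/2}$ for even $k$. For large $m$ there are many relations. The difficulty is to show that none of them comes from a pair of signals.

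We use three standard facts.
\begin{itemize}
\item[(F1)] A log-concave density on $\R$ with variance $\sigma^2$ is at most $1/\sigma$ \cite{LV}.
\item[(F2)] A log-concave density on $\R^2$ with mean zero and identity covariance is at most $Ce^{-c\|\xi\|}$ at each point $\xi$ \cite{KS}.
\item[(F3)] A sum of $t$ independent signs, each taking both values with probability at least $q$, has no atom larger than $C/\sqrt{qt}$ \cite{Rog}.
\end{itemize}
Given $\sign\phi=s$, a standard Gaussian vector $\phi$ is log-concave with mean $\sqrt{2/\pi}\,s$ and covariance $(1-2/\pi)\mathrm{Id}$. Its projections are also log-concave. So for every unit vector $v$, (F1) gives
\begin{equation}\label{E:strip}
\Pr\left(\sign\phi=s,\ |\langle\phi,v\rangle|\le\tau\right)\le\tfrac72\,\tau\,2^{-n}.
\end{equation}

\subsection{Anchors}

Almost surely every square submatrix of $\Phi$ is invertible, and we assume this throughout. Let $J\subset[n]$ have size $K$ and $I\subset[m]$ have size $K-1$. The two unit vectors of $\R^J$ orthogonal to all $\phi_j$, $j\in I$, are the \emph{anchors defined by} $(J,I)$. Describing a cell by the few hyperplanes through one of its vertices is a familiar device in computational geometry \cite{CS}.

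\begin{lemma}\label{L:anchor}
{\rm(\textbf{Anchors})} Let $x\in\R^J$ be a unit vector and let $\mathcal R\subset[m]$ have at least $K$ elements. Then $x$ is a nonnegative combination of anchors $v$, each defined by some $(J,I)$ with $I\subset\mathcal R$, such that $A(v)_j=A(x)_j$ for all $j\in\mathcal R\setminus I$. We call them anchors of $x$ in $\mathcal R$.
\end{lemma}
\begin{IEEEproof}
The cone $\{u\in\R^J:A(x)_j\langle\phi_j,u\rangle\ge0,\ j\in\mathcal R\}$ contains $x$ and contains no line, so it is generated by its extreme rays. On each of them exactly $K-1$ constraints are tight and the others are strict.
\end{IEEEproof}

An anchor depends on the rows that define it. The next lemma removes the dependence on their signs at a cost that does not involve $m$.

\begin{lemma}\label{L:dec}
{\rm(\textbf{Decoupling})} Let $\pm v$ be the anchors defined by $(J,I)$. Let $v^*$ be uniform on the unit sphere of $\R^J$ and let $s_j^*$, $j\in I$, be uniform on $\{\pm1\}^n$, all independent. For every measurable $F\ge0$,
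\[
\E\sum\nolimits_{\pm}F\left(\pm v,(s_j)_{j\in I}\right)\le14^K\,\E F\left(v^*,(s^*_j)_{j\in I}\right).
\]
\end{lemma}
\begin{IEEEproof}
Choose the sign of $v$ by a fair coin, so that $v$ is uniform. Let $u_j$ be the restriction of $\phi_j$ to $J$, normalized to unit length. Let $\nabla$ be the volume of the parallelepiped spanned by the $u_j$, $j\in I$. By the linear Blaschke--Petkantschin formula \cite[Theorem 7.2.1]{SW}, given $v$ the $u_j$ have joint density $\nabla/\E_0\nabla$ relative to independent uniform unit vectors of $v^\perp\cap\R^J$. Here $\E_0$ refers to the latter law. With $\ell=K-1$, we have $\nabla\le1$ and $\E_0\nabla\ge\E_0\nabla^2=\ell!/\ell^\ell\ge e^{-\ell}$. So the density is at most $e^\ell$.

Under the independent law, each $s_j$ is distributed as $\sign(\phi-\langle\phi,v\rangle v)$. Almost surely $v$ is not of the form $\pm e_i$. This distribution is then the limit, as $\tau\to0$, of that of $\sign\phi$ given $|\langle\phi,v\rangle|\le\tau$. By (\ref{E:strip}), its atoms are at most $\frac72\sqrt{\pi/2}\,2^{-n}<5\cdot2^{-n}$. The total cost is at most $2(5e)^{K-1}\le14^K$.
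\end{IEEEproof}

\begin{lemma}\label{L:count}
{\rm(\textbf{Counting})} Let $\theta$ be the angle between a fixed unit vector of $\R^n$ and a uniform unit vector of $\R^J$. Given $\theta$, let $r$ be binomial with parameters $m'\ge m/2$ and $\theta/\pi$. For $0<b\le1$,
\[
\binom m{K-1}\E e^{-bm\theta}\le\Big(\frac2b\Big)^K,\qquad
\E[e^{-br}\mid\theta]\le e^{-bm\theta/(4\pi)},\qquad
\binom m{K-1}\E e^{-br}\le\Big(\frac{8\pi}b\Big)^K .
\]
\end{lemma}
\begin{IEEEproof}
The event $\theta\le\tau$ confines the random vector to a cap of radius $2\tau$, so it has probability at most $(2\tau)^{K-1}$. Integration gives $\E e^{-bm\theta}\le(K-1)!\,(2/(bm))^{K-1}$ and hence the first bound. The second follows from $1-e^{-b}\ge b/2$, and the third from the first two.
\end{IEEEproof}

\subsection{Separating rows}

Fix linearly independent unit vectors $v,v'$ at angle $\theta$. Let $P$ be the orthogonal projection onto their span $V$, and put $d=(v-v')/\|v-v'\|$. For a Gaussian row $\phi$, let $\zeta=\frac12(\sign\langle\phi,v\rangle-\sign\langle\phi,v'\rangle)$. The row \emph{separates} $v$ and $v'$ if $\zeta\ne0$. Let $\nu$ be the law of $\zeta\sign\phi$ given $\zeta\neq0$. By symmetry, it is also the law of $\sign\phi$ given $\zeta=1$.

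\begin{lemma}\label{L:drift}
{\rm(\textbf{Spread and drift})} Let $b_1,b_2$ be an orthonormal basis of $V$. Then
\begin{equation}\label{E:spread}
\nu(s)\le C\,2^{-n}\sum_{b=\pm b_1\pm b_2}e^{\langle b,s\rangle}.
\end{equation}
Consequently $\E_\nu e^{|\langle u,s\rangle|}\le C$ for every unit vector $u$. Moreover, there is an absolute $\lambda\in(0,\frac12]$ such that, for every coordinate projection $\Pi$,
\begin{equation}\label{E:drift}
\E_\nu e^{-\lambda\langle\Pi d,s\rangle}\le e^{-c\|\Pi d\|^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The event $\zeta=1$ says that $P\phi$ lies in a planar sector of angle $\theta$, and it has probability $\theta/(2\pi)$. Given $\sign\phi=s$, (F2) bounds the density of $P\phi$ by $Ce^{-c\|\xi-\mu\|}$, where $\mu=\sqrt{2/\pi}\,Ps$. The conditional probability of the sector is therefore at most
\[
C\theta\int_0^\infty e^{-c|\rho-\|\mu\||}\rho\,\mathrm d\rho\le C\theta(1+\|Ps\|)\le C\theta\,e^{|\langle b_1,s\rangle|+|\langle b_2,s\rangle|}.
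\]
Bayes' rule gives (\ref{E:spread}). The moment bound follows from $2^{-n}\sum_se^{\langle b,s\rangle}\le e^{\|b\|^2/2}$, which holds for every $b\in\R^n$.

By (\ref{E:bij}), the mean of $\nu$ is $(\arcsin v-\arcsin v')/\theta$. Since $\arcsin$ has slope at least one, $X=\langle\Pi d,s\rangle$ satisfies
\[
\E_\nu X\ge\|\Pi d\|^2\,\|v-v'\|/\theta\ge\tfrac2\pi\|\Pi d\|^2 .
\]
The moment bound gives $\E_\nu X^2e^{|X|/2}\le C\|\Pi d\|^2$. Hence $\E_\nu e^{-\lambda X}\le1-(2\lambda/\pi-C\lambda^2)\|\Pi d\|^2$, and a small $\lambda$ yields (\ref{E:drift}).
\end{IEEEproof}

\begin{proposition}\label{P:cancel}
{\rm(\textbf{Cancellation bound})} Let $Z$ be the sum of $a\le2n$ uniform sign vectors and $r$ samples from $\nu$, all independent. Let $\Pi$ project onto $N$ coordinates. For every integer $1\le t\le\min(n,a+r)$,
\[
\Pr(\Pi Z=0)\le C^n\,t^{-N/2}\,e^{-cr\|\Pi d\|^2}.
\]
\end{proposition}
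\begin{IEEEproof}
Multiply the law of each summand by $e^{-\lambda\langle\Pi d,s\rangle}$. The product of these factors is $1$ when $\Pi Z=0$, so the mass of this event is unchanged.

The uniform law also obeys (\ref{E:spread}). So each tilted measure is at most $C$ times a sum of four product laws $\prod_ie^{b_is_i}/(2\cosh b_i)$ with $\|b\|\le3$. Select $t$ of the summands. By (F3), the convolution of their tilted measures gives mass at most $C^t(C/\sqrt t)^N$ to any set on which $N$ coordinates are prescribed.

It remains to multiply by the total masses of the other tilted measures. Each uniform summand contributes at most $C$. Each sample from $\nu$ contributes at most $e^{-c\|\Pi d\|^2}$ by (\ref{E:drift}), and at least $r-n$ of these samples remain.
\end{IEEEproof}

\section{Lossless Reconstruction}

We bound collisions of large weight by combining anchors with Proposition \ref{P:cancel}. Collisions of small weight are counted directly.

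\subsection{A fixed signal}

In this subsection $K=n$ and $x$ is a fixed unit vector. For $T\subset[m]$, let $\rho_T$ be the supremum of the angles between $x$ and the unit vectors whose measurements agree with $A(x)$ outside $T$.

\begin{lemma}\label{L:radius}
{\rm(\textbf{Cell radius})} If $m\ge4n$ and $|T|\le n$, then $\Pr(\rho_T>\tau)\le C^ne^{-cm\tau}$ for all $\tau>0$.
\end{lemma}
\begin{IEEEproof}
We may assume $\tau<\pi$. A cap of radius $\tau/2$ spans a convex cone. So if $\rho_T>\tau$, Lemma \ref{L:anchor} provides an anchor at angle $\theta>\tau/2$ from $x$ that no row outside $T\cup I$ separates from $x$. There are at least $m/2$ such rows, and they are independent of the anchor. The probability is thus at most $2\binom m{n-1}\E[e^{-m\theta/(2\pi)};\,\theta>\tau/2]$. Split the exponent in half and apply Lemma \ref{L:count}.
\end{IEEEproof}

\begin{theorem}\label{T:each}
{\rm(\textbf{Lossless reconstruction of a fixed signal})} For all $n\ge2$, all $m\ge1$ and every unit vector $x$, the probability that some unit vector collides with $x$ is at most $n^C2^{-n}$.
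\end{theorem}
\begin{IEEEproof}
Let $t_0$ be a large absolute constant. We may assume $n\ge t_0$. If $m<4n$, the expected number of relations is at most $t_0(8n)^{t_0}2^{-n}+81^nt_0^{-n/2}$, which suffices. So let $m\ge4n$.

Case 1) \emph{Weight at least $t_0$.} Let $x'$ collide with $x$, with relation $z$. Take an anchor $v'$ of $x'$ in $[m]$, defined by $I$. Outside $I$ we have $z_j=\frac12(A(x)_j-A(v')_j)$. Take a union bound over $I$ and the $3^{n-1}$ values of $z$ on $I$, and apply Lemma \ref{L:dec} conditionally on the other rows. The probability of this case is at most
\begin{equation}\label{E:heavy}
C^n\binom m{n-1}\max_{a<n}\ \E\left[\mathbf 1_{\{a+r\ge t_0\}}\Pr(Z=0\mid v',r)\right].
\end{equation}
Here $v'$ is uniform, $r$ counts the rows outside $I$ that separate $x$ and $v'$, and $Z$ is as in Proposition \ref{P:cancel} with $v=x$. The inner probability is at most $C^nt_0^{-n/2}e^{-cr}$. By Lemma \ref{L:count}, (\ref{E:heavy}) is at most $C^nt_0^{-n/2}\le2^{-n}$.

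Case 2) \emph{Weight $k<t_0$.} Fix $z$ with support $T$ of size $k$, and condition on the rows outside $T$. They determine $\rho_T$. If $z$ comes from a collision with $x$, then $|\langle\phi_j,x\rangle|\le\rho_T\|\phi_j\|$ for every $j\in T$. The length of $\phi_j$ is independent of its direction, and it is at most $2\sqrt n$ with probability at least $3/4$. Hence (\ref{E:strip}) gives
\[
\Pr\left(s_j=s,\ |\langle\phi_j,x\rangle|\le\rho_T\|\phi_j\|\right)\le C\sqrt n\,\rho_T\,2^{-n}.
\]
So $z$ comes from a collision with probability at most $(C\sqrt n)^kp_k^n\,\E\rho_T^k$. Since $k<t_0$, Lemma \ref{L:radius} gives $\E\rho_T^k\le(Cn/m)^k$. Summing over at most $(2m)^k$ vectors $z$ cancels the powers of $m$. The total is at most $\sum_{k<t_0}(Cn^{3/2})^k2^{-n}$.
\end{IEEEproof}

\textbf{Remark:} The base $2$ cannot be improved. For $m=2$ and $x=(e_1+e_2)/\sqrt2$, we have $h(x)=0$ with probability $2^{-n-1}$, and then $x$ collides with $-x$.

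\subsection{Threshold for all signals}

Near an anchor, the $K-1$ defining measurements can take any signs. Every relation of weight less than $K$ therefore produces a collision. We first find such relations by the second moment method.

\begin{proposition}\label{P:short}
{\rm(\textbf{Short relations})} Let $2\le t\le n$ be even, $D=12^4$ and $M=\lfloor m/t\rfloor$. If $M\ge(Dt)^{n/(2t)}$, then a relation of weight $t$ exists with probability at least $1-Ct^{-1/3}$.
\end{proposition}
\begin{IEEEproof}
We may assume that $t$ is large. Take $t$ disjoint blocks of $M$ rows. Consider the vectors that have one entry $\pm1$ in each block and are zero elsewhere, and let $X$ count the relations among them. Draw two such vectors $z,z'$ independently and uniformly. Let $\epsilon_b\in\{0,\pm1\}$ be their inner product on block $b$, and put
\[
k=\sum\nolimits_b|\epsilon_b|,\qquad\kappa=k/t,\qquad U=\sum\nolimits_b\epsilon_b .
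\]
Each value of $k$ has probability at most $\binom tkM^{-k}$. Given $k$, the variable $U$ is a sum of $k$ fair signs. Let $p_t^2\Lambda$ be the probability that a column of $S$ is orthogonal to both $z$ and $z'$. Then $\Pr(X>0)\ge(\E X)^2/\E X^2=1/\E\Lambda^n$.

Consider the indicator that $t$ signs sum to zero. Its Walsh coefficients vanish on sets of odd size. On sets of size $2\ell$ they equal $(-1)^\ell p_t\binom{t/2}\ell/\binom t{2\ell}$, as one sees by expanding $(1-y^2)^{t/2}$. Therefore
\[
\Lambda=\sum_{\ell\ge0}\frac{\binom{t/2}\ell^2}{\binom t{2\ell}^2}\sum_{|B|=2\ell}\ \prod_{b\in B}\epsilon_b .
\]
The term of index $\ell$ is at most $\binom k{2\ell}/\binom t{2\ell}\le\kappa^{2\ell}$. The term of index $1$ equals $(U^2-k)/(2(t-1)^2)$. Also $\Lambda\le1/p_t$. Thus
\begin{equation}\label{E:Lambda}
\Lambda\le\min\Big(\frac1{1-\kappa^2},\sqrt{2t}\Big),\qquad\text{and}\qquad \Lambda\le1+\frac{U^2}{t^2}+2\kappa^4\ \text{ if }\kappa\le\tfrac12 .
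\end{equation}

Case 1) \emph{$k>t/2$.} Here $\Lambda\le3t^{\kappa/2}$. To see this, use $\Lambda\le\sqrt{2t}$ if $1-\kappa\le1/\log t$, and $\Lambda\le\log t\le2t^{1/4}$ otherwise. Each such $k$ contributes at most $2^tM^{-k}(3t^{\kappa/2})^n\le(6D^{-1/4})^n=2^{-n}$ to $\E\Lambda^n$.

Case 2) \emph{$k\le t/2$.} Here $\Lambda\le e^\kappa$, so $k$ contributes at most $\binom tkt^{-kn/(2t)}$. If $n\ge3t$, these bounds sum to $1+O(t^{-1/2})$.

Suppose instead that $n<3t$. Each $k>t^{2/3}$ contributes at most $(et^{-1/6})^k$, and these terms sum to $O(1/t)$. For $k=0$ we have $\Lambda=1$. For $1\le k\le t^{2/3}$, (\ref{E:Lambda}) gives
\[
\Lambda^n\le\exp\left(t^{-1/3}(3U^2/k+6)\right).
\]
Since $\E[e^{\mu U^2/k}\mid k]\le(1-2\mu)^{-1/2}$ for $0\le\mu<\frac12$, we get $\E[\Lambda^n\mid k]\le1+Ct^{-1/3}$.

Altogether $\E\Lambda^n\le1+Ct^{-1/3}$.
\end{IEEEproof}

The next theorem shows that this local obstruction determines the threshold.

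\begin{theorem}\label{T:all}
{\rm(\textbf{Lossless threshold})} There are absolute constants $c_0,C_0,K_0>0$ such that the following holds for $K_0\le K\le n$.
\begin{itemize}
\item[(i)] If $m\le K(c_0K)^{n/(2K)}$, then with probability at least $1-e^{-n/5}$ no two signals of $\Sigma_K^*$ collide.
\item[(ii)] If $m\ge K(C_0K)^{n/(2K)}$, then with probability at least $1-CK^{-1/3}$ every $K$-dimensional coordinate subspace contains two colliding unit vectors.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) For small weights we use the first moment calculation of coin weighing \cite{ER,GK}. There is no relation of weight one. For $2\le k<K$ and $\kappa=k/K$, the expected number of relations of weight $k$ is at most
\[
\Big(\frac{2em}k\Big)^kk^{-n/2}
\le\left[\frac1k\Big(\frac{4e^2c_0K}{\kappa^2}\Big)^\kappa\right]^{n/2}
\le\left[\frac12\Big(\frac{8e^2c_0}{\kappa^3}\Big)^\kappa\right]^{n/2}.
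\]
We used $k\le\kappa n$, then $K=k/\kappa$ and $k^{\kappa-1}\le2^{\kappa-1}$. For small $c_0$, the last expression is at most $0.6^{n/2}$ for all $\kappa\in(0,1]$.

Now consider weights at least $K$. If $m<4K$, the expected number of such relations is at most $81^nK^{-n/2}\le e^{-n}$. So let $m\ge4K$, and let $x\in\R^J$ and $x'\in\R^{J'}$ collide, with relation $z$. Choose an anchor $v$ of $x$ in $[m]$, defined by $(J,I)$. Then choose an anchor $v'$ of $x'$ in $[m]\setminus I$, defined by $(J',I')$. Outside $I\cup I'$ we have $z_j=\frac12(A(v)_j-A(v')_j)$.

Take a union bound over $J,J',I,I'$ and the values of $z$ on $I\cup I'$. The sets $I$ and $I'$ are disjoint, so Lemma \ref{L:dec} applies to each of them. After this, $v$ and $v'$ are independent and uniform on their spheres. Let $r$ count the rows outside $I\cup I'$ that separate them. Proposition \ref{P:cancel} with $t=K$ and $N=n$, followed by Lemma \ref{L:count}, bounds the probability by
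\[
\binom nK^2\binom m{K-1}^2 9^K14^{2K}\,C^nK^{-n/2}\,\E e^{-cr}
\le C^nK^{-n/2}\Big(\frac{em}K\Big)^K\le(C\sqrt{c_0})^n .
\]
This is at most $e^{-n}$ for small $c_0$. Finally, $n\,0.6^{n/2}+e^{-n}\le e^{-n/5}$ for $n\ge K_0$.

(ii) Let $t$ be the largest even integer below $K$. Then
\[
\lfloor m/t\rfloor\ge\left(\tfrac14(C_0K)^{t/K}\right)^{n/(2t)}\quad\text{and}\quad(C_0K)^{t/K}\ge\tfrac13\sqrt{C_0}\,K .
\]
So for large $C_0$, Proposition \ref{P:short} provides a relation $z$ of weight $t$ with the stated probability. Extend its support $T$ to a set $I$ of size $K-1$. Given $J$, let $v$ be an anchor defined by $(J,I)$. Choose $u^\pm\in\R^J$ with $\langle\phi_j,u^\pm\rangle=\pm z_j$ on $T$ and $\langle\phi_j,u^\pm\rangle=1$ on $I\setminus T$. No row outside $I$ is orthogonal to $v$. Hence $A(v+\tau u^+)-A(v+\tau u^-)=2z$ for small $\tau>0$, and these two vectors collide after normalization.
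\end{IEEEproof}

\textbf{Remark:} For a fixed ratio $K/n$, the theorem locates the threshold up to a constant factor. Its order is $n^{3/2}$ for $K=n$, $n^2$ for $K=n/2$, and $n^3$ for $K=n/4$. By Theorem \ref{T:each}, the signals that take part in a collision have expected measure at most $n^C2^{-n}$ on the sphere, even far above the threshold.

\subsection{Amount of distances}

When $m$ is polynomial in $n$, a single signal does not need all $n$ distances.

\begin{theorem}\label{T:amount}
{\rm(\textbf{Amount of distances})} Fix $\alpha>1$ and $0<\beta<1$. Let $m=\lfloor n^\alpha\rfloor$, $N=\lfloor\beta n\rfloor$ and $\beta^*=(2\alpha-2)/(2\alpha-1)$, and let $n\to\infty$.
\begin{itemize}
\item[(i)] Let $\beta>\beta^*$ and let $x$ be any fixed unit vector. With probability $1-o(1)$, uniformly in $x$, every unit vector $x'$ with $h_i(x')=h_i(x)$ for all $i\le N$ has $A(x')=A(x)$.
\item[(ii)] Let $\beta<\beta^*$ and let $x$ be uniform on the sphere, independent of $\Phi$. Choose any strings $y_1,\dots,y_N\in\{\pm1\}^m$, which may depend on $\Phi$. Any decoder given $\Phi$ and the Hamming distances from $A(x)$ to these strings outputs $A(x)$ with probability $o(1)$.
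\end{itemize}
\end{theorem}
\begin{IEEEproof}
(i) Let $\Pi$ project onto the first $N$ coordinates, and follow the proof of Theorem \ref{T:each} with $t_0=t_0(\beta)$. Case 2 contributes $n^{O(t_0)}2^{-N}$. It remains to bound (\ref{E:heavy}) with the inner probability replaced by $p=\Pr(\Pi Z=0\mid v',r)$.

For $R\ge n$, Lemma \ref{L:count} with $b=n/R$ gives $\binom m{n-1}\Pr(r\le R)\le(CR/n)^n$. By Proposition \ref{P:cancel} with $t=t_0$, the range $r\le n$ contributes at most $C^nt_0^{-N/2}$. With $t=n$, the range $n<r\le n\log^2n$ contributes at most $(C\log^2n)^nn^{-N/2}$. Both tend to zero if $t_0$ is large.

For $r>n\log^2n$ we need a stronger bound on atoms. Fix a small $\delta>0$. We claim that for large $n$,
\begin{equation}\label{E:atom}
p\le C_\delta^n\,r^{-(N-\delta n)/2}.
\end{equation}
Put $w_i=Pe_i$, so that $\sum_iw_iw_i^T=P$. Form a set $B$ from all indices with $\|w_i\|^2>n^{-1/2}$, of which there are at most $2\sqrt n$, and from each other index independently with probability $\delta/2$. The mean of $\sum_{i\in B}w_iw_i^T$ is at least $\frac\delta2P$, and its variance in Frobenius norm is at most $2n^{-1/2}$. So some $B$ has $|B|\le\delta n$ and $\sum_{i\in B}w_iw_i^T\succeq\frac\delta4P$. For this $B$, the principal submatrix of $\mathrm{Id}-P$ on $Q=[N]\setminus B$ is at least $\frac\delta4\mathrm{Id}$.

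Conditioning on $\zeta=1$ affects only $P\phi$. Hence, on $Q$, a sample from $\nu$ has the form $\sign(\psi+\frac12\sqrt\delta\,g)$, where $g$ is standard Gaussian and independent of $\psi$, and $\E\psi_i^2\le3$. By the Markov and Chernoff inequalities, except with probability $ne^{-cr}$, each $i\in Q$ has $|\psi_i|\le3$ in at least $r/2$ samples. Condition on all the vectors $\psi$ and on the uniform summands. The coordinates of $Z$ in $Q$ are then independent, and (F3) bounds their atoms by $C_\delta/\sqrt r$. Since $ne^{-cr}\le r^{-N/2}$ for $n\log^2n<r\le m$, this proves (\ref{E:atom}).

Split the remaining values of $r$ into $O(\log n)$ ranges $R<r\le2R$ with $n\log^2n\le R\le m$. Put $\tau=24\pi R/m$. For $\theta>\tau$, Lemma \ref{L:count} gives $\Pr(r\le2R\mid\theta)\le e^{-R}e^{-m\theta/(8\pi)}$. These angles therefore contribute at most $C^ne^{-R}$.

For $\theta\le\tau$, put $Y=\|\Pi(x-v')\|/\tau$, so that $Y\le\|\Pi d\|\le1$. Write $p=p^{1-\delta}p^\delta$, and bound the two factors by (\ref{E:atom}) and Proposition \ref{P:cancel}. This gives
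\[
p\le C_\delta^n\,R^{-N/2+\delta n}\,e^{-c\delta RY^2}.
\]
We also have
\begin{equation}\label{E:vol}
\Pr(\theta\le\tau,\ Y\le\sigma)\le C^n\tau^{n-1}\sigma^{N-1}\qquad(\sigma>0).
\end{equation}
It suffices to check this for $\sigma\le1$. Thicken the set of such $v'$ radially outwards by $\sigma\tau$. The result lies in a product of balls of dimensions $N$ and $n-N$ and radii $2\sigma\tau$ and $2\tau$. The product of the corresponding unit balls lies in a ball of radius $\sqrt2$, so comparing volumes gives (\ref{E:vol}).

Integrating the bound on $p$ against (\ref{E:vol}), the contribution of the range is at most
\[
C_\delta^n\Big(\frac Rn\Big)^{n-1}\Big(\frac nR\Big)^{(N-1)/2}R^{-N/2+\delta n}
=n^{\,n[\gamma-1-\beta(\gamma-1/2)+\delta\gamma+o(1)]},\qquad R=n^\gamma .
\]
The bracket increases with $\gamma\le\alpha$. At $\gamma=\alpha$ it is negative for small $\delta$, because $\beta>\beta^*$.

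(ii) We adapt the counting argument of \cite{ER}. Let $G$ be the Gram matrix of the normalized rows of $\Phi$. With probability $1-o(1)$ its operator norm is at most $Cm/n$. Given $\Phi$, we have $\E_xA(x)A(x)^T=\frac2\pi\arcsin G$. This is a convex combination of entrywise powers of $G$, and by Schur's inequality none of them has larger norm than $G$. Thus $\E_x\langle y_i,A(x)\rangle^2\le Cm^2/n$.

By Markov's inequality, with probability $1-o(1)$ the vector of these $N$ inner products lies in the ball of radius $Cm\sqrt{N\log n/n}$ about the origin. That ball contains at most $(Cm\sqrt{\log n/n})^N$ integer points. By Lemma \ref{L:radius}, with probability $1-o(1)$ the set of unit vectors with measurements $A(x)$ has measure at most $(Cn/m)^{n-1}$. The decoder names one such set for each integer point. Its success probability is therefore at most
\[
o(1)+n^{\,n[\beta(\alpha-1/2)-(\alpha-1)+o(1)]}=o(1).
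\]
\end{IEEEproof}

\section{Dequantizer}

The results above concern uniqueness. We now recover the signal efficiently. By (\ref{E:bij}), the statistical error of HCS in the arcsine domain is
\[
g(x)=\frac\pi{2m}h(x)-\arcsin x .
\]
A decoder that knows $\Phi$ can evaluate this error at its current estimate and subtract it. Given possibly perturbed distances $\tilde h$ and any $x^0\in\Sigma_K^*$, let
\begin{equation}\label{E:iter}
x^{t+1}=\mathcal N\Big(\sin H_K\Big(\frac\pi{2m}\tilde h-g(x^t)\Big)\Big).
\end{equation}
Here $H_K$ keeps the $K$ entries of largest magnitude, and $\mathcal N$ normalizes, with $\mathcal N(0)=e_1$. Each step costs $O(mn)$ operations.

\subsection{Dequantizer error bound}

The analysis follows the approximate invertibility method developed for BIHT in \cite{FJPY,MM}, with anchors in place of a net of signals. Put $L=K\log(e^2mn/K^2)$ and $\varepsilon=L/m$. Let $\|w\|_*$ be the largest Euclidean norm of at most $2K$ coordinates of $w$.

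\begin{lemma}\label{L:inc}
{\rm(\textbf{Increments})} Let $m\ge4K$. With probability at least $1-e^{-L}$, all $x,x'\in\Sigma_K^*$ satisfy
\[
\|g(x)-g(x')\|_*\le C\big(\sqrt{\varepsilon\|x-x'\|}+\varepsilon\big),\qquad
\|A(x)-A(x')\|_0\le C(m\|x-x'\|+L).
\]
\end{lemma}
\begin{IEEEproof}
There are at most $2e^L$ anchors. There is also a fixed set of $e^{CL}$ unit vectors $u$ such that $\|w\|_*\le2\max_u\langle u,w\rangle$ for all $w$.

Take two anchors $v,v'$ at angle $\theta$ and condition on their defining rows $I\cup I'$. For the other $m'\ge m-2K$ rows, let $\zeta_j=\frac12(A(v)_j-A(v')_j)$, and let $r$ count the nonzero $\zeta_j$. Lemma \ref{L:drift} gives $\E|\zeta_j\langle u,s_j\rangle|^k\le C\theta\,k!$ for $k\ge1$; for $v'=\pm v$ this is immediate. By the Bernstein and Chernoff inequalities and a union bound, all pairs of anchors satisfy
\begin{gather}
\Big\|\sum_{j\notin I\cup I'}\zeta_js_j-\frac{m'}\pi(\arcsin v-\arcsin v')\Big\|_*\le C\big(\sqrt{m\theta L}+L\big),\label{E:bern}\\
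cm\theta-CL\le r\le C(m\theta+L).\label{E:chern}
\end{gather}
Hoeffding's inequality and a union bound also give $\|S^Tz\|_*\le CL$ for all $z\in\{0,\pm1\}^m$ with $\|z\|_0\le2K$. For large constants, all these bounds hold with probability at least $1-e^{-L}$.

Two anchors of the same signal in $[m]$ have $r=0$, so their angle is at most $C\varepsilon$ by (\ref{E:chern}). By Lemma \ref{L:anchor}, every signal is then within angle $C\varepsilon$ of each of its anchors.

Next, along a great circle traversed at unit speed we have $x_i^2+\dot x_i^2\le1$ for all $i$, and $x_i^2\le\frac12$ for all but one $i$. Hence $\sum_i\dot x_i^2/(1-x_i^2)\le3$ almost everywhere. So the map $x\mapsto\arcsin x$ is $\sqrt3$-Lipschitz on the sphere with its angular distance.

Now replace $x,x'$ by anchors $v,v'$. The measurements change only on $I\cup I'$, and these rows contribute $O(L)$ to $\|h(x)-h(x')\|_*$. The arcsines change by $O(\varepsilon)$, and $\theta\le C(\|x-x'\|+\varepsilon)$. Since $1-m'/m\le\varepsilon$, both claims follow from (\ref{E:bern}) and (\ref{E:chern}).
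\end{IEEEproof}

\begin{theorem}\label{T:deq}
{\rm(\textbf{Dequantizer error bound})} Let $m\ge4K$. With probability at least $1-e^{-L}$, for all $x\in\Sigma_K^*$, all $\tilde h\in\R^n$ and all $t\ge\log_2\log_2(2m)$,
\[
\|x^t-x\|\le C\,\frac Km\log\frac{e^2mn}{K^2}+\frac Cm\,\|\tilde h-h(x)\|_* .
\]
In particular, colliding signals of $\Sigma_K^*$ are within distance $C\varepsilon$ of each other.
\end{theorem}
\begin{IEEEproof}
Put $\eta=\|\tilde h-h(x)\|_*/m$ and $\Delta_t=\|x^t-x\|$. The argument of $H_K$ in (\ref{E:iter}) differs from the $K$-sparse vector $\arcsin x$ by $g(x)-g(x^t)+\frac\pi{2m}(\tilde h-h(x))$. For $K$-sparse $y$ we have $\|H_K(w)-y\|\le2\|w-y\|_*$. The sine is $1$-Lipschitz, and normalization at most doubles the distance to $x$. So Lemma \ref{L:inc} gives
\[
\Delta_{t+1}\le\max\big(\sqrt{\delta\Delta_t},\delta\big),\qquad\delta=C(\varepsilon+\eta)\ge1/m .
\]
Since $\Delta_0\le2m\delta$, induction gives $\Delta_t\le(2m)^{2^{-t}}\delta$.
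\end{IEEEproof}

\begin{corollary}\label{C:exact}
{\rm(\textbf{Efficient lossless reconstruction})} Let $m\ge4K$ and $n\ge CL\log m$. With probability at least $1-e^{-L}-2e^{-cn}$, the iteration (\ref{E:iter}) followed by one linear program computes $A(x)$ from $h(x)$ for every $x\in\Sigma_K^*$.
\end{corollary}
\begin{IEEEproof}
By Theorem \ref{T:deq} and Lemma \ref{L:inc}, $A(x)-A(x^t)$ has $O(L)$ nonzero entries. Its image under $S^T$ is the known vector $h(x)-h(x^t)$. For an $n\times m$ random sign matrix with $n\ge Ck\log(em/k)$, $\ell_1$ minimization recovers all $k$-sparse vectors with probability at least $1-2e^{-cn}$ \cite[Chapter 9]{FR}.
\end{IEEEproof}

\subsection{Decoding without the magnitudes}

The iteration (\ref{E:iter}) uses the magnitudes of $\Phi$ only to compute $A(x^t)$. They cannot be dispensed with, even if all $m$ bits are kept.

\begin{proposition}\label{P:signs}
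{\rm(\textbf{Sign-only lower bound})} Let $3\le K\le n$. Every estimator $\hat x$ that is a function of $S$ and $A(x)$ satisfies $\sup_{x\in\Sigma_K^*}\E\|\hat x-x\|\ge c\min(1,\sqrt{K/m})$.
\end{proposition}
\begin{IEEEproof}
We use Assouad's method \cite{Tsy}. Let $a=\frac16\min(K^{-1/2},m^{-1/2})$. Let $x$ be the normalization of $(1,1,a\omega,0,\dots,0)$, with $\omega$ uniform in $\{\pm1\}^{K-2}$. Reveal to the decoder all columns of $\Phi$ but the first two. Given these and $S$, the bit $A(x)_j$ equals $1$ with probability $F(a\sum_i\omega_i\Phi_{j,i+2})$. Here $F$ is the distribution function of a sum of two independent half-normal variables with prescribed signs.

The density $f$ of this sum is the convolution of a function bounded by $\sqrt{2/\pi}$ with one of total variation $2\sqrt{2/\pi}$, so it is $2$-Lipschitz. Hence $f^2\le4\min(F,1-F)$, and both $\sqrt F$ and $\sqrt{1-F}$ are $1$-Lipschitz. Flipping one $\omega_i$ therefore changes the law of the data by at most $8ma^2$ in squared Hellinger distance, and by at most $\frac12$ in total variation. So each $\hat x_{i+2}$ has the wrong sign with probability at least $\frac14$. If $W$ signs are wrong, then $\|\hat x-x\|\ge a\sqrt{W/3}\ge aW/\sqrt{3(K-2)}$. Taking expectations gives the claim.
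\end{IEEEproof}

\section{Conclusion}

With high probability, the $n$ Hamming distances computed by HCS determine all the 1-bit measurements of a fixed signal, whatever their number. They do so for all signals at once up to $m$ of order $n^{3/2}$. Beyond that point, collisions occur only between nearby signals, and the optimal error rate is retained up to a logarithm. The gap between the rates $m^{-1/2}$ and $m^{-1}$ is due to forgetting the magnitudes of the sensing matrix.

Two questions remain open. We have not shown that the threshold at $n^{3/2}$ has a sharp constant. Also, Corollary \ref{C:exact} requires sparsity, and we do not know whether the measurements of a dense signal can be rebuilt exactly in polynomial time.

\end{document}
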